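\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Consistent Composite Estimators for Linear Mixed Models under Value-Dependent Cellwise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a fixed fraction of the units in a sample are arbitrary outliers, every estimator has a positive maximum asymptotic bias. The available error bounds for cellwise contamination contain a bias term of the same kind. We show that for correlated normal data this term can be removed. Suppose that each cell is independently replaced, with probability at most $\eps<1/2$, by an outlier whose unknown distribution may depend arbitrarily on the true value of that cell. We prove that the mean and the variance of a variable are exactly identified if and only if it is correlated with some other variable. One pair is enough, and the threshold $1/2$ is sharp. For linear mixed models this gives a composite estimator, based on pairs, that is consistent under a fixed level of contamination. For $\eps\le1/5$ it attains the minimax rates, also when a fraction $\delta$ of whole units are outliers. With $\omega=\delta+n^{-1/2}$, these rates are $\omega+\eps/\sqrt{\log(2+\eps/\omega)}$ for the fixed effects and $\omega+\eps/\log(2+\eps/\omega)$ for the variance components.
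\end{abstract}

\section{Introduction}

This paper asks how accurately a normal linear mixed model can be estimated when the cells of the data matrix are contaminated independently of one another. For the Classical Contamination Model (CCM), where a fraction $\delta$ of the units are outliers, the answer goes back to \citet{huber}. The neighborhoods of two close parameter values intersect, so no estimator is consistent, and the smallest possible maximum bias is of order $\delta$. See also \citet{cgr}.

The Independent Contamination Model (ICM) of \citet{alqallaf} is usually regarded as the harder one, because a small fraction $\eps$ of outlying cells spoils most of the units. \citet{ay} addressed it for linear mixed models with composite $\tau$-estimators, which combine the fits of all pairs of coordinates. They obtained lower bounds for the breakdown point close to $1/2$ under the CCM and to $1/4$ under the ICM. Other proposals are due to \citet{alyz}, \citet{cellmcd} and \citet{gab}, and \citet{review} review the field. The consistency results in these papers give the true parameter when the data are clean. The error bounds available under contamination, such as those of \citet{loh} and \citet{lounici}, contain a term that does not vanish as the sample size $n$ grows.

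We show that independent contamination need not cause any asymptotic bias. We allow both the probability that a cell is replaced and the distribution of the replacement to depend on the true value of the cell. This covers gross errors, additive outliers, misplaced decimal points and errors designed to imitate a different normal distribution. With such contamination a single variable is subject to Huber's bound. Nevertheless, two correlated variables determine their means and variances exactly for every $\eps<1/2$, although almost three quarters of the pairs may contain an outlier. We construct a composite estimator that is uniformly consistent in this range. For $\eps\le1/5$ we find the minimax rates jointly in $n$, $\eps$ and $\delta$, and show that the estimator attains them.

The closest earlier results concern additive outliers. If an outlier is a clean normal observation plus an independent shift, the characteristic function keeps a Gaussian factor, and a single variable can be estimated consistently \citep{caijin}. \citet{kg} obtained the minimax rates for that model, using for the variance a lower bound of \citet{ccnt}. For $\delta=0$ our rates coincide with theirs. Thus one correlated companion makes arbitrary contamination of a cell no harder than additive contamination. Their methods do not apply here, since there is no Gaussian factor.

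Dependence has also been used to remove measurement error. \citet{gassiat} treat unknown additive noise when the signal has two dependent components and tails lighter than normal. Nonadditive errors were studied by \citet{hs} with three indicators of one latent variable, by \citet{husasaki} with two measurements and restrictions on the errors, and by \citet{notzel} for finite alphabets. We use only two variables and restrict only the probability of an error. In exchange we assume that the clean data are normal.

Section \ref{s:model} describes the model and Section \ref{s:ident} gives the identification results. Section \ref{s:est} defines the estimator, Section \ref{s:rates} states its rates and their optimality, and Section \ref{s:comp} deals with computation. Section \ref{s:ex} applies the results to variance component models and Section \ref{s:concl} concludes. The proofs are in the Appendix.

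\section{Model and Notation}\label{s:model}

In a linear mixed model the clean responses are independent vectors
\begin{equation}\label{lmm}
y_i\sim N_p\big(x_i\beta,\Sigma(\eta,\gamma)\big),\qquad
\Sigma(\eta,\gamma)=\eta\Big(I+\sum_{h=1}^J\gamma_hV_h\Big),
\end{equation}
where the $p\times q$ matrices $x_i$ and the $p\times p$ matrices $V_h$ are known. We first consider units with a common design. Their clean distribution is $N_p(\mu,\Sigma)$, with $\Sigma=(\sigma_{jl})$ positive definite. We put $\theta=(\mu,\Sigma)$, call the density $f_\theta$, and call the correlations $\rho_{jl}$.

For a finite measure, $\|\cdot\|$ is the total variation norm. We identify a density with its measure, so that this is also the $L^1$ norm. A \emph{kernel} $A$ is a measurable family of signed measures $A(y,\cdot)$ with $\|A\|=\sup_y\|A(y,\cdot)\|<\infty$. It acts on measures by $A\nu=\int A(y,\cdot)\,\nu(dy)$. It is \emph{Markov} if every $A(y,\cdot)$ is a probability measure. With $I$ the identity kernel, let
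\[
\mathcal T_\eps=\{(1-\eps)I+\eps K:\ K\text{ is a Markov kernel}\}.
\]
A member of $\mathcal T_\eps$ is an arbitrary random rule that reports each value correctly with probability at least $1-\eps$.

We observe $n$ independent vectors with distribution
\begin{equation}\label{model}
P=(1-\delta)\,(T_1\otimes\cdots\otimes T_p)f_\theta+\delta P_{\rm out},
\qquad T_1,\ldots,T_p\in\mathcal T_\eps,
\end{equation}
where the $T_j$ and the distribution $P_{\rm out}$ are unknown. The set of all these $P$ is denoted by $\mathcal P(\theta;\eps,\delta)$. The case $\eps=0$ is the CCM. The case $\delta=0$ describes $p$ laboratories, each of which sees only the quantity that it measures and makes its errors independently of the others. In the usual form of the ICM the outlying values are independent of the clean vector but may depend on one another. Here they are independent given the clean vector, but may depend on the values they replace.

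\section{Identification}\label{s:ident}

\begin{definition}
A function $g$ of the parameter is \emph{identified} at $\theta$ if $g(\theta')=g(\theta)$ whenever $\mathcal P(\theta;\eps,0)$ and $\mathcal P(\theta';\eps,0)$ intersect. Coordinate $j$ is \emph{linked} if $\sigma_{jl}\ne0$ for some $l\ne j$.
\end{definition}

\begin{theorem}\label{t:ident}
Let $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite.
\begin{itemize}
\item[(a)] If $0<\eps<1/2$, each of $\mu_j$ and $\sigma_{jj}$ is identified at $\theta$ if and only if coordinate $j$ is linked.
\item[(b)] Let $j\ne l$. Then $|\sigma_{jl}|$ is identified if $\eps<1/2$, and $\sigma_{jl}$ is identified if $\eps<1/4$.
\item[(c)] If $\eps\ge1/2$, no $\mu_j$ and no $\sigma_{jj}$ is identified.
\end{itemize}
The positive statements use only the distributions of pairs of coordinates.
\end{theorem}

The reason is the following. A bivariate normal density with $\rho\ne0$ is the kernel of an integral operator of infinite rank, whose singular functions are Hermite functions. Their first $N$ members live on an interval centered at the mean, with length proportional to $\sqrt{N\sigma_{jj}}$ and with edges that become sharp as $N$ grows. Contamination multiplies the operator on each side by an invertible operator. This preserves the rate of decay of the singular values, which determines $|\rho|$. If two models gave the same observed distribution but different intervals, a function at the edge of one interval would have to be matched with a function living elsewhere. That is impossible when more than half of the mass stays in place.

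The same argument allows the covariables to be contaminated together with the response, which includes leverage points.

\begin{theorem}\label{t:cov}
Let $y_j=\mu_j+x_j^\top\beta+u_j$, $1\le j\le p$, where $u\sim N_p(0,\Sigma)$ and $u,x_1,\ldots,x_p$ are independent. The distributions of the $x_j\in\R^q$ are unknown and give probability zero to every affine hyperplane. Suppose that the cells $(y_j,x_j)$ are observed through independent kernels $(1-\eps)I+\eps K_j$, where the $K_j$ are unknown Markov kernels on $\R^{1+q}$. If $\eps<1/2$ and $\Sigma$ is not diagonal, the observed distribution determines $\beta$ within this model. The positive statements of Theorem \ref{t:ident} also hold for $(\mu,\Sigma)$.
\end{theorem}

\section{Composite Minimum Distance Estimator}\label{s:est}

Theorem \ref{t:ident} cannot be exploited through an unbiased estimating equation. Indeed, suppose that a bounded function $\Psi$ has mean zero under every member of $\mathcal P(\theta;\eps,0)$, with $\eps>0$. Replace each cell $j$ by a constant $z_j$ with probability $e$. The mean of $\Psi$ is a polynomial in $e$ that vanishes on $[0,\eps]$, and its value at $e=1$ is $\Psi(z)$. Hence $\Psi\equiv0$. We therefore fit the contamination along with the parameters, by minimum distance as in \citet{donoholiu}.

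We assume that $\theta$ belongs to a known compact set $\Theta$ with the following properties, where $0<r<1/2$.
\begin{description}
\item[A1] For all $\theta\in\Theta$ and $j\ne l$ we have $|\mu_j|\le1/r$, $r\le\sigma_{jj}\le1/r$, and either $\rho_{jl}=0$ or $r\le|\rho_{jl}|\le1-r$.
\item[A2] For all $\theta\in\Theta$ every coordinate is linked.
\end{description}

Let $M=\max\{M_0,\lceil(\eps\sqrt n)^{1/2}\rceil\}$, where $M_0$ is a sufficiently large integer depending only on $r$. Divide $[-\sqrt M/2,\sqrt M/2]$ into $M$ equal intervals, and form $M$ bins by extending the two extreme intervals to infinity. For a pair $(j,l)$, let $\widehat P_{jl}$ be the $M\times M$ table of observed relative frequencies, and let $F_{jl}(\theta)$ be the table of probabilities under $f_\theta$. The norm of a table is the sum of the absolute values of its entries.

Let $\mathcal T^M_\eps$ be the set of $M\times M$ matrices $(1-\eps)I+\eps K$, where $K$ is nonnegative and its columns add up to one. The loss of a pair is
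\begin{equation}\label{loss}
d_{jl}(\theta)=\min_{U_1,U_2\in\mathcal T_\eps^M}
\big\|\widehat P_{jl}-U_1F_{jl}(\theta)U_2^\top\big\|,
\end{equation}
and the composite minimum distance estimator is any measurable choice of
\begin{equation}\label{est}
\widehat\theta\in\arg\min_{\theta\in\Theta}\ \max_{j<l}d_{jl}(\theta).
\end{equation}
It uses the upper bound $\eps$ but does not require $\delta$.

\section{Consistency and Minimax Rates}\label{s:rates}

For $a\in\{1/2,1\}$ put
\[
\mathcal R_a(\eps,\omega)=\omega+\frac{\eps}{\{\log(2+\eps/\omega)\}^{a}},
\qquad \mathcal R_a(\eps,0)=0 .
\]

\begin{theorem}\label{t:upper}
Assume A1 and A2. Let $\theta\in\Theta$, $P\in\mathcal P(\theta;\eps,\delta)$, $0<\alpha\le1/2$ and $\omega=\delta+\sqrt{\log(p/\alpha)/n}$. The following hold with probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] If $\eps\le1/5$, then, with $C$ depending only on $r$,
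\[
\max_j|\widehat\mu_j-\mu_j|\le C\,\mathcal R_{1/2}(\eps,\omega),\qquad
\max_{j,l}|\widehat\sigma_{jl}-\sigma_{jl}|\le C\,\mathcal R_{1}(\eps,\omega).
\]
\item[(b)] If $\eps<1/2$, then, with $C$ depending only on $r$ and $\eps$,
\[
\max_j|\widehat\mu_j-\mu_j|+\max_{j,l}\big||\widehat\sigma_{jl}|-|\sigma_{jl}|\big|
\le C\{\log(2+1/\omega)\}^{-1/7}.
\]
\end{itemize}
\end{theorem}

When $\delta=0$ these bounds tend to zero for fixed $\eps$, uniformly over the contamination, as long as $\log p=o(n)$. The next theorem shows that for fixed $p$ the bounds in (a) cannot be improved, even by an estimator that uses all the coordinates jointly.

\begin{theorem}\label{t:lower}
Let $\theta=(\mu,\Sigma)$ and $b\in[-1,1]^p$. There is $c>0$, depending only on $p$ and on the smallest eigenvalue of $\Sigma$, with the following property. Let $n\ge1$, $\eps,\delta\in[0,1/2)$, $\omega=\delta+n^{-1/2}$ and
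\[
\theta'=(\mu+sb,\ \Sigma+tI),\qquad
0\le s\le c\,\mathcal R_{1/2}(\eps,\omega),\quad 0\le t\le c\,\mathcal R_1(\eps,\omega).
\]
Then there are $P\in\mathcal P(\theta;\eps,\delta)$ and $P'\in\mathcal P(\theta';\eps,\delta)$ with $\|P^{\otimes n}-P'^{\otimes n}\|\le1$. Consequently, under one of them, any given estimator of a real function $g(\theta)$ has error at least $|g(\theta)-g(\theta')|/2$ with probability at least $1/4$.
\end{theorem}

The proof uses only additive cellwise outliers, and for $\delta=0$ the result is essentially that of \citet{kg} and \citet{ccnt}.

Letting $n\to\infty$ in the two theorems gives the order of the minimax bias when both kinds of contamination are present. For $\eps\le1/5$ it is $\mathcal R_{1/2}(\eps,\delta)$ for the means and $\mathcal R_1(\eps,\delta)$ for the covariance matrix. Both vanish as $\delta\to0$. Estimators of $\mu_j$ that use only the $j$th column have maximum bias at least of order $\eps+\delta$.

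\section{Computational aspects}\label{s:comp}

The minimization in (\ref{loss}) is bilinear. For $\eps\le1/7$ it can be replaced by the linear program
\begin{equation}\label{lp}
d^\circ_{jl}(\theta)=\min\Big\{\big\|G\widehat P_{jl}-F_{jl}(\theta)U^\top\big\|:\
U\in\mathcal T^M_\eps,\ \|G-I\|_{\rm op}\le\frac{2\eps}{1-2\eps}\Big\},
\end{equation}
where $\|\cdot\|_{\rm op}$ is the largest absolute column sum. The pairs can also be fitted separately, each over a grid of mesh $n^{-1/2}$ in the five-dimensional set described in A1. We then read $\widehat\sigma_{jl}$ from the pair $(j,l)$. We read $\widehat\mu_j$ and $\widehat\sigma_{jj}$ from any pair containing $j$, choosing one with nonzero fitted correlation if there is one.

Appendix \ref{a:rates} shows that these estimates also satisfy Theorem \ref{t:upper}(a), although they need not lie in $\Theta$. They require $O(p^2n^{5/2})$ linear programs with $O(\sqrt n)$ variables each. Hence for $\eps\le1/7$ the minimax rates are attained in polynomial time.

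\section{Example}\label{s:ex}

Consider (\ref{lmm}) with $V_h=z_hz_h^\top$, where the $z_h$ are nonnegative design matrices of random effects and all $\gamma_h>0$. This includes nested and crossed classifications. Assume that $I,V_1,\ldots,V_J$ are linearly independent and that each measurement shares a random effect with another measurement of the same unit. Suppose that there are finitely many design matrices, each used for $n$ units, and that stacked together they have rank $q$. The contamination may differ between designs.

Every coordinate is linked and every $\sigma_{jl}$ is nonnegative. By Theorem \ref{t:ident}, the whole parameter $(\beta,\eta,\gamma)$ is identified for all $\eps<1/2$.

Now let the parameter range over a compact set with nonempty interior. Then A1 and A2 hold for each design. Take the maximum in (\ref{est}) over the designs as well as the pairs. The proofs of Theorems \ref{t:upper} and \ref{t:lower} apply with $p$ multiplied by the number of designs. The vectors $\beta$ and $(\eta,\eta\gamma)$ are linear functions of the means and of $\Sigma$, so the estimator is uniformly consistent when $\eps<1/2$ and $\delta=0$.

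The alternatives in Theorem \ref{t:lower} stay within the model if $b$ is in the column space of the stacked design, because $\Sigma(\eta,\gamma)+tI=\Sigma(\eta+t,\eta\gamma/(\eta+t))$. Therefore, for $\eps\le1/5$, the minimax rate is $\mathcal R_{1/2}(\eps,\delta+n^{-1/2})$ for $\beta$, and $\mathcal R_1(\eps,\delta+n^{-1/2})$ for $\eta$ and for each $\gamma_h$.

\section{Conclusions}\label{s:concl}

Independent contamination, unlike classical contamination, does not force an asymptotic bias on correlated normal data. This holds even when the outliers depend on the values they replace. The information that removes the bias is already in the pairs, so the composite approach loses nothing in rate.

The optimal rates are logarithmic, and we make no claim that (\ref{est}) improves on existing estimators at moderate sample sizes. The proofs rely on normality, and the dependence on $\delta$ measures the cost of a small departure from it. Two questions remain open: the exact rates for $1/5<\eps<1/2$, and whether the sign of a correlation, if not known in advance, is identified for $1/4\le\eps<1/2$.

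\appendix

\section{Identification}\label{a:ident}

For $\kappa<1$, let $\mathcal G_\kappa$ be the set of kernels $A$ that have an inverse kernel and satisfy
\[
\|A\nu-\nu\|\le\kappa(\|\nu\|+\|A\nu\|)\quad\text{for all signed measures }\nu .
\]
This set is closed under inversion, and its members have norm at most $(1+\kappa)/(1-\kappa)$. It contains every $A$ with $\|A-I\|\le\kappa$.

\begin{lemma}\label{l:overlap}
(a) Let $T,T'\in\mathcal T_\eps$, $\eps<1/2$ and $\kappa=\eps/(1-\eps)$. Then $T$ is invertible and $\|T^{-1}\|\le1/(1-2\eps)$. If $T\nu=T'\nu'$, then
\begin{equation}\label{close}
\|\nu-\nu'\|\le\kappa(\|\nu\|+\|\nu'\|).
\end{equation}
Moreover $T'^{-1}T\in\mathcal G_\kappa$ and $\|T'^{-1}T-I\|\le2\eps/(1-2\eps)$.

(b) If (\ref{close}) holds with some $\kappa<1$, then for every Borel set $D$
\begin{equation}\label{overlap}
|\nu|(D^c)+|\nu'|(D)\ge\tfrac12(1-\kappa)(\|\nu\|+\|\nu'\|).
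\end{equation}
\end{lemma}

\begin{proof}
The inverse is given by the Neumann series. The equation $T\nu=T'\nu'$ reads $(1-\eps)(\nu-\nu')=\eps(K'\nu'-K\nu)$, which gives (\ref{close}). Also $T'^{-1}T-I=\eps T'^{-1}(K-K')$. For (b), use
$\|\nu-\nu'\|\ge|\nu|(D)-|\nu'|(D)+|\nu'|(D^c)-|\nu|(D^c)$.
\end{proof}

Let $\psi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the Hermite functions. They form an orthonormal basis of $L^2(\R)$, and satisfy $\mathcal H\psi_k=(2k+1)\psi_k$ with $\mathcal H=-d^2/dx^2+x^2$, as well as $\int x^2\psi_k^2=k+1/2$ \citep{szego}. We have
\[
\|\psi_k\|_\infty\le1,\qquad \|\psi_k\|^2\le\pi(k+3/2).
\]
The first bound is in \citet{indritz}. The second, for the $L^1$ norm, is the Cauchy--Schwarz inequality with weight $1+x^2$.

Put $x_N=\sqrt{2N+1}$ and $t_N=N^{-1/7}$. Part (a) of the next lemma is a restricted range inequality of a well known type \citep{ms}.

\begin{lemma}\label{l:edge}
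Let $\mathcal E_N$ be the span of $\psi_0,\ldots,\psi_N$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] Uniformly over $v\in\mathcal E_N$, we have $\int_{|x|>x_N+t_N}|v|=o(\|v\|)$.
\item[(b)] There is $u_N\in\mathcal E_N$ with $\|u_N\|=1$ and $\int_{x_N-2t_N}^{x_N}|u_N|\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $k\le N$, $x_*=x_N+t_N/2$ and $a=(x_Nt_N)^{1/2}$. On $[x_*,\infty)$ we have $\psi_k''=V\psi_k$ with $V\ge a^2$. The functions $w=e^{-a(x-x_*)}\pm\psi_k$ satisfy $w''\le Vw$, are nonnegative at $x_*$, and vanish at infinity. They cannot have a negative minimum, so $|\psi_k(x)|\le e^{-a(x-x_*)}$. The left tail is symmetric. Each Hermite coefficient of $v$ is at most $\|v\|$ in absolute value, so the integral is at most $2(N+1)a^{-1}e^{-at_N/2}\|v\|$. Finally $at_N\ge N^{1/28}$.

(b) Fix a smooth probability density $g_0$ supported in $[-1,1]$. Put $\bar x=x_N-t_N$ and $g(x)=N^{1/6}g_0(N^{1/6}(x-\bar x))$. This density is supported in $[x_N-2t_N,x_N]$. In the variable $s=N^{1/6}(x-\bar x)$,
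\[
\mathcal H-\bar x^2=N^{1/3}\big(-\partial_s^2+2\bar xN^{-1/2}s+N^{-2/3}s^2\big),
\]
and hence $\|(\mathcal H-\bar x^2)^{50}g\|\le CN^{50/3}$. For $k=N+i$ with $i\ge1$ we have $2k+1-\bar x^2\ge i+N^{5/14}$. Integration by parts gives
\[
\sum_{k>N}\Big|\int g\psi_k\Big|\,\|\psi_k\|
\le CN^{50/3}\sum_{i\ge1}\frac{(N+i)^{1/2}}{(i+N^{5/14})^{50}}
\le CN^{-13/84}.
\]
Take for $u_N$ the orthogonal projection of $g$ on $\mathcal E_N$, normalized in $L^1$.
\end{proof}

Let $f$ be a bivariate normal density with correlation $\rho$. Define $\lambda\in(-1,1)$ and $s_j>0$ by
\[
\rho=2\lambda/(1+\lambda^2),\qquad s_j^2=\sigma_{jj}\sqrt{1-\rho^2}.
\]
Mehler's formula \citep{szego} can be written as
\begin{equation}\label{mehler}
f(x,y)=\sqrt{\frac{1-\lambda^2}{4\pi}}\sum_{k\ge0}\lambda^ke_{1k}(x)e_{2k}(y),\qquad
e_{jk}(x)=\frac1{s_j}\psi_k\Big(\frac{x-\mu_j}{s_j}\Big).
\end{equation}
For bounded $h$ we write $f[h]=\int f(\cdot,y)h(y)\,dy$. Let $\mathcal N_r$ be the set of bivariate normal densities whose parameters satisfy the bounds in A1. In this set either $\lambda=0$ or $r/2\le|\lambda|\le1-r$. From now on, primes refer to a second density $f'$.

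\begin{lemma}\label{l:crude}
Given $r$ and $\kappa<1$, there are $\xi_0>0$ and $C$ with the following property. Let $f,f'\in\mathcal N_r$ with $(\rho,\rho')\ne(0,0)$, let $A_1,A_2\in\mathcal G_\kappa$, and suppose that
\begin{equation}\label{main}
\|(A_1\otimes I)f-(I\otimes A_2)f'\|\le\xi,
\end{equation}
where $0<\xi\le\xi_0$. Then $\rho\rho'\ne0$ and, for $j=1,2$,
\[
|\mu_j-\mu_j'|+|\sigma_{jj}-\sigma'_{jj}|+\big||\rho|-|\rho'|\big|\le C\{\log(1/\xi)\}^{-1/7}.
\]
If in addition $\|A_j-I\|\le\kappa$ for $j=1,2$, then $\rho\rho'>0$.
\end{lemma}

\begin{proof}
Constants depend only on $r$ and $\kappa$, and $o(1)$ terms are uniform as $\xi\to0$. Applying $A_1^{-1}\otimes A_2^{-1}$ to (\ref{main}) shows that, up to a constant factor in $\xi$, the hypothesis is symmetric in the two densities and in the two coordinates. We may assume $\rho\ne0$. Let $N$ be the largest integer with $\xi\le(r/2)^{2N}$, so that $N$ is of order $\log(1/\xi)$.

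\emph{Step 1: an approximate inclusion.} Let $\mathcal S_N$ be the span of $e_{10},\ldots,e_{1N}$, and define $\mathcal S'_m$ similarly. The coefficients of $u\in\mathcal S_N$ in this basis are bounded by $\|u\|$. By (\ref{mehler}), $u=f[h]$ for a function $h$ that depends linearly on $u$ and has $\|h\|_\infty\le C|\lambda|^{-N}\|u\|$. Integrating the second coordinate in (\ref{main}) against $h$ gives
\[
\|A_1u-f'[\tilde h]\|\le\xi\|h\|_\infty,\qquad
\tilde h(y)=\int h(z)A_2(y,dz),
\]
where $\|\tilde h\|_\infty\le C\|h\|_\infty$. Truncate the expansion (\ref{mehler}) of $f'$ at $k=m$. This gives a linear map $v_m:\mathcal S_N\to\mathcal S'_m$ with
\begin{equation}\label{flag}
\|A_1u-v_m(u)\|\le C|\lambda|^{-N}\big\{\xi+(m+2)|\lambda'|^{m+1}\big\}\|u\|.
\end{equation}

\emph{Step 2: the correlations.} By counting dimensions, $v_{N-1}(u)=0$ for some $u\ne0$. We also have $\|A_1u\|\ge c\|u\|$ and $|\lambda|^{-N}\xi\to0$. Thus (\ref{flag}) gives $|\lambda'/\lambda|^N\ge c/N$. In particular $\lambda'\ne0$, so we may exchange $f$ and $f'$. It follows that
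\begin{equation}\label{lam}
c/N\le|\lambda'/\lambda|^N\le CN,\qquad
\big||\lambda|-|\lambda'|\big|\le C(\log N)/N .
\end{equation}

\emph{Step 3: the edges.} Take $m=N+\lceil C_1\log N\rceil$. By (\ref{lam}), if $C_1$ is large, the right side of (\ref{flag}) is $o(\|u\|)$. By Lemma \ref{l:edge}(b), there is $u\in\mathcal S_N$ with $\|u\|=1$ and $|u|(D^c)=o(1)$, where $D=[\mu_1+s_1(x_N-2t_N),\infty)$. By (\ref{flag}) and Lemma \ref{l:edge}(a), $|A_1u|$ gives mass $o(1)$ to the points beyond $\mu_1'+s_1'(x_m+t_m)$. Apply (\ref{overlap}) with $\nu=u$ and $\nu'=A_1u$. For small $\xi$ it forces
\[
\mu_1+s_1(x_N-2t_N)\le\mu_1'+s_1'(x_m+t_m).
\]
Since $x_m-x_N=o(t_N)$ and $t_m\le t_N$, we get
\[
(\mu_1-\mu_1')+x_N(s_1-s_1')\le Ct_N .
\]
The left edge gives the same inequality with the sign of the first term reversed. Exchanging $f$ and $f'$ reverses both signs. Therefore $|\mu_1-\mu_1'|+x_N|s_1-s_1'|\le Ct_N$, and likewise for the second coordinate. Together with (\ref{lam}), this proves the stated bound.

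\emph{Step 4: the sign.} Let $\|A_j-I\|\le\kappa$, and suppose that $\rho>0>\rho'$; the opposite case follows by reflecting a coordinate. Put $g_j(x)=\operatorname{sign}(x-\mu_j)$. The function $u=f[g_2]$ has the sign of $g_1$, so
\[
\int g_1\otimes g_2\ d(A_1\otimes I)f=\int g_1\,d(A_1u)\ge(1-\kappa)\|u\|\ge c .
\]
Let $f^-$ be $f$ with $\rho$ replaced by $-\rho$. The same argument in the second coordinate shows that the integral of $g_1\otimes g_2$ against $(I\otimes A_2)f^-$ is negative. We have already proved that $\|f'-f^-\|=o(1)$. This contradicts (\ref{main}).
\end{proof}

We will use the following observation of \citet{huber}. Let $0<e<1$, and let $P_0,P_0'$ be distributions with $\|P_0-P_0'\|\le2e/(1-e)$. Then $(1-e)\max(P_0,P_0')$ has mass at most one, so there are distributions $P_1,P_1'$ with
\begin{equation}\label{huber}
(1-e)P_0+eP_1=(1-e)P_0'+eP_1'.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:ident}]
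Suppose that a pair has the same observed distribution under two models, so that $(T_1\otimes T_2)f=(T_1'\otimes T_2')f'$. Then (\ref{main}) holds for every $\xi>0$, with $A_1=T_1'^{-1}T_1$ and $A_2=T_2^{-1}T_2'$. Both densities belong to $\mathcal N_r$ for some $r$. If $\rho=\rho'=0$, the covariances agree. Otherwise Lemmas \ref{l:overlap} and \ref{l:crude} show that the means, the variances and the absolute correlations agree. If $\eps<1/4$, then $\|A_j-I\|<1$ and the signs agree too.

If $j$ is not linked, the $j$th coordinate is independent of the others. Apply (\ref{huber}) with $e=\eps$ to $N(\mu_j,\sigma_{jj})$ and any sufficiently close normal distribution. This shows that neither parameter is identified.

For (c), let $S$ be the kernel of any invertible affine map of $\R$. The kernels $T=(I+S)/2$ and $T'=(I+S^{-1})/2$ belong to $\mathcal T_\eps$, and $T'S=T$. Hence applying $S$ to a coordinate cannot be detected.
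\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cov}]
Suppose that two models give the same observed distribution, and relabel so that $\sigma_{12}\ne0$. Let $f$ be the density of $(u_1,u_2)$. Let $\Lambda_j$ be the kernel that sends $w\in\R$ to the distribution of $(\mu_j+x_j^\top\beta+w,\,x_j)$. It preserves norms, and the residual map $\pi_j(y,x)=y-\mu_j-x^\top\beta$ is a left inverse. We have
\[
(T_1\Lambda_1\otimes T_2\Lambda_2)f=(T_1'\Lambda_1'\otimes T_2'\Lambda_2')f'.
\]
Apply $I\otimes\pi_2T_2^{-1}$, and integrate the second coordinate as in Step 1 above. For each $u\in\mathcal S_N$ we obtain $v\in L^1$ with $T_1\Lambda_1u=T_1'\Lambda_1'v$.

By Lemma \ref{l:edge}(b), we can choose $u$ with $\|u\|=1$ and with mass $o(1)$ outside an interval $J_N$ whose length tends to zero. Let $D=\pi_1^{-1}(J_N)$. Then $|\Lambda_1u|(D^c)=o(1)$, and
\[
|\Lambda_1'v|(D)\le\|v\|\sup_{w\in\R}\Pr{}'\{w+x_1^\top(\beta'-\beta)\in J_N\}.
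\]
If $\beta'\ne\beta$, the variable $x_1^\top(\beta'-\beta)$ has no atoms, so the supremum tends to zero. This contradicts Lemma \ref{l:overlap}, which is equally valid on $\R^{1+q}$. Hence $\beta'=\beta$.

The observed values of $y_j-x_j^\top\beta$ now follow (\ref{model}) with $\delta=0$ under both models, and Theorem \ref{t:ident} applies.
\end{proof}

\section{Rates of convergence}\label{a:rates}

The next lemma sharpens Lemma \ref{l:crude}. We test (\ref{main}) against Gaussian functions with complex parameters. The effect of $A_1$ is controlled on one real plane in $\mathbb C^2$, and that of $A_2$ on another. We pass from one plane to the other along a complex annulus. Annuli joining two totally real planes appear in the study of polynomial hulls \citep{weinstock}; no result from that theory is needed.

\begin{lemma}\label{l:sharp}
There are $c_0>0$ and $C$, depending only on $r$, with the following property. Let $f,f'\in\mathcal N_r$ with $(\rho,\rho')\ne(0,0)$. Suppose that (\ref{main}) holds with $\|A_j-I\|\le\kappa\le0.7$ and $0<\xi\le c_0\kappa$. Then, with $L=\log(\kappa/\xi)$ and Euclidean norms,
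\[
|\mu-\mu'|\le C\kappa/\sqrt L,\qquad |\Sigma-\Sigma'|\le C\kappa/L .
\]
\end{lemma}

\begin{proof}
Here $o(1)$ terms are uniform as $c_0\to0$. By Lemma \ref{l:crude}, the parameters of $f$ and $f'$ differ by $o(1)$. Affine changes of the two coordinates preserve the norms of measures and kernels. We may therefore assume that $\mu=0$, $s_1=s_2=1$ and $\lambda>0$. Put
\[
\Delta=|\Sigma-\Sigma'|,\qquad R=\min\{c_1\sqrt L,\ \Delta^{-3/4}\},
\]
where $c_1=c_1(r)$ is chosen below. Then $R\to\infty$ and $R\Delta=o(1)$.

\emph{Step 1: Gaussian integrals.} For $z\in\mathbb C$ let $g_z(x)=\exp(-x^2/2+zx)$. For $z=(z_1,z_2)\in\mathbb C^2$ we have $\int(g_{z_1}\otimes g_{z_2})f'=e^{Q'(z)}$, where
\begin{gather*}
Q'(z)=\tfrac12z^\top W'z+z^\top w'+b',\qquad
W'=I-(I+\Sigma')^{-1},\\
w'=(I+\Sigma')^{-1}\mu',\qquad
b'=-\tfrac12\log\det(I+\Sigma')-\tfrac12\mu'^\top w'.
\end{gather*}
Define $Q,W,w,b$ in the same way for $f$, so that $w=0$. Completing the square also shows that $f[g_{z_2}]$ is a nonzero multiple of $g_{\lambda z_2}$. Finally, if $u$ is a nonzero multiple of $\exp(-ax^2/2+vx)$, with $a>0$ and $v\in\mathbb C$, then for $z\in\mathbb C$
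\begin{equation}\label{ratio}
\frac{\|g_z\|_\infty\|u\|}{|\int g_zu|}
=\sqrt{1+\frac1a}\ \exp\Big\{\frac{(a\Re z-\Re v)^2/a+(\Im z+\Im v)^2}{2(1+a)}\Big\}.
\end{equation}
This equals $\sqrt2$ when $a=1$ and $v=\bar z$.

\emph{Step 2: the annulus.} Put $z=(R\zeta,R/\zeta)$ for $\sqrt\lambda\le|\zeta|\le1/\sqrt\lambda$, and define
\[
H(\zeta)=e^{-Q(z)}\int g_{z_1}\otimes g_{z_2}\ d(A_1\otimes I)f,\qquad
D(\zeta)=Q'(z)-Q(z).
\]
Both functions are holomorphic on $\mathbb C\setminus\{0\}$.

On the inner circle, $\lambda z_2=\bar z_1$. With $u=f[g_{z_2}]$, formula (\ref{ratio}) gives
\begin{equation}\label{inner}
|H-1|=\frac{|\int g_{z_1}\,d(A_1-I)u|}{|\int g_{z_1}u|}\le\sqrt2\,\kappa .
\end{equation}

On the outer circle, $\lambda z_1=\bar z_2$. The function $\int f'(x,\cdot)g_{z_1}(x)\,dx$ has the form required in (\ref{ratio}), with
\[
a=1+O(\Delta),\qquad v=\bar z_2+O(R\Delta+|\mu'|).
\]
The ratio (\ref{ratio}) at $z_2$ is therefore $\sqrt2+o(1)$. Use (\ref{main}) to replace $(A_1\otimes I)f$ by $(I\otimes A_2)f'$ in the definition of $H$. We obtain
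\[
|He^{-D}-1|\le(\sqrt2+o(1))\kappa+\xi e^{CR^2}.
\]
Choose $c_1$ so that $CR^2\le L/2$. The last term is then at most $\sqrt{c_0}\,\kappa$. For small $c_0$, on the outer circle,
\begin{equation}\label{outer}
|He^{-D}-1|\le1.42\,\kappa\le0.994 .
\end{equation}

\emph{Step 3: Laurent coefficients.} By (\ref{inner}) and (\ref{outer}), $H$ has winding number zero on both circles. By the argument principle it has no zeros in the annulus, and it has a single-valued holomorphic logarithm there. Choose the branch that is principal on the inner circle. There $|\log H|\le C\kappa$, so the Laurent coefficients of $\log H$ of orders $-2,\ldots,2$ are $O(\kappa)$.

On the outer circle, $|\log H-D-2\pi\mathrm{i}m|\le C\kappa$ for some integer $m$. Hence the same five coefficients of $D+2\pi\mathrm im$ are $O(\kappa)$. The coefficients of $D$ are real, so they are $O(\kappa)$ too. With $Z=W'-W$,
\[
D(\zeta)=\tfrac12R^2(Z_{11}\zeta^2+Z_{22}\zeta^{-2})
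+R(w_1'\zeta+w_2'\zeta^{-1})+R^2Z_{12}+b'-b .
\]
We have $|w'|\ge c|\mu'|$, $|Z|\ge c\Delta$ and $|b'-b|\le C(\Delta+|\mu'|)$. Thus $R|\mu'|\le C\kappa$ and $R^2\Delta\le C(\kappa+\Delta)$. Since $R$ is large, $R^2\Delta\le C\kappa$.

If $R=\Delta^{-3/4}$, this says $\Delta^{-1/2}\le C$, which is false for small $c_0$. So $R=c_1\sqrt L$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Constants depend on $r$ and on a lower bound for $1-2\eps$. Let $B$ send a measure on $\R$ to its vector of bin masses. Let $E$ send a vector to the measure that spreads each entry uniformly over the corresponding bounded interval. Then $BE=I$. Put $\Pi=EB\otimes EB$.

For smooth $g$ on $\R^2$ we have $\|g-\Pi g\|\le CM^{-1/2}\int(|\nabla g|+|x||g|)$. This follows from Poincar\'e's inequality on each square of the grid and Markov's inequality outside the grid. Apply it to normal densities and to their derivatives with respect to the parameters. On $\mathcal N_r$ the distance $\|f-f'\|$ is equivalent to the distance between the parameters, so
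\begin{equation}\label{disc}
\|f-\Pi f\|\le\frac C{\sqrt M},\qquad
\|(I-\Pi)(f-f')\|\le\frac C{\sqrt M}\|f-f'\|.
\end{equation}
We choose $M_0$ so that the last factor $C/\sqrt M$ is at most $1/2$.

\emph{Step 1: the loss at the true parameter.} By Hoeffding's inequality and a union bound over the subsets of the table, $\Pr\{\|\widehat P_{jl}-\mathbb E\widehat P_{jl}\|>t\}\le2^{M^2}e^{-nt^2/2}$. With probability at least $1-\alpha$, all these norms are therefore at most $C\{M/\sqrt n+\sqrt{\log(p/\alpha)/n}\}$. We work on this event.

Fix a pair, with clean density $f$, table $F=(B\otimes B)f$ and kernels $T_1,T_2$. The matrices $U_j=BT_jE$ belong to $\mathcal T^M_\eps$. Since $(B\otimes B)(f-\Pi f)=0$,
\[
(BT_1\otimes BT_2)f-U_1FU_2^\top=(B\otimes B)(T_1\otimes T_2-I)(f-\Pi f),
\]
and this has norm at most $C\eps/\sqrt M$. Put $\xi_1=\omega+\eps^{3/4}\omega^{1/4}$. The choice of $M$ gives $\eps/\sqrt M+M/\sqrt n\le C\xi_1$. Casewise outliers change the table by at most $2\delta$. Hence, for every pair,
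\begin{equation}\label{truth}
\|\widehat P-U_1FU_2^\top\|\le C\xi_1 .
\end{equation}

\emph{Step 2: a preliminary bound.} Let $f'$ and $F'$ correspond to $\widehat\theta$. By (\ref{est}) and (\ref{truth}), there are $U_1',U_2'\in\mathcal T_\eps^M$ with
\begin{equation}\label{tables}
\|U_1FU_2^\top-U_1'F'U_2'^\top\|\le C\xi_1 .
\end{equation}
It follows that $\|\Pi(f-f')\|=\|F-F'\|\le8\eps+C\xi_1$. By (\ref{disc}),
\begin{equation}\label{prelim}
\|f-f'\|\le C(\eps+\omega).
\end{equation}

\emph{Step 3: from tables to kernels.} For $U=(1-\eps)I+\eps K\in\mathcal T_\eps^M$, put $\bar U=(1-\eps)I+\eps EKB$. Then $\bar U\in\mathcal T_\eps$ and $\bar UE=EU$. Let $A_1=(\bar U_1')^{-1}\bar U_1$ and $A_2=\bar U_2^{-1}\bar U_2'$. By (\ref{tables}),
\[
\|(A_1\otimes I)\Pi f-(I\otimes A_2)\Pi f'\|\le C\xi_1 .
\]
Removing $\Pi$ changes the left side by at most
\[
\|A_1-I\|\,\|f-\Pi f\|+\|A_2-I\|\,\|f'-\Pi f'\|+\|(I-\Pi)(f-f')\|.
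\]
By Lemma \ref{l:overlap}, (\ref{disc}) and (\ref{prelim}), this is at most $C(\eps+\omega)/\sqrt M\le C\xi_1$. So (\ref{main}) holds with $\xi=C\xi_1$.

\emph{Step 4: conclusion.} A pair with $\rho=\rho'=0$ has no error in its covariance, and by A2 each coordinate belongs to a pair with $\rho\ne0$. It suffices to treat the pairs with $(\rho,\rho')\neq(0,0)$.

Part (b) follows from Lemma \ref{l:crude} if $\omega$ is small, because then $\xi\le C\omega^{1/4}$. Otherwise it follows from the bounds in A1.

For (a), let $c_2$ be a small constant. If $\omega\ge c_2\eps$, use (\ref{prelim}). If $\omega<c_2\eps$, put $\kappa=10\eps/3\le2/3$. Then $\|A_j-I\|\le\kappa$ and $\xi/\kappa\le C(\omega/\eps)^{1/4}\le c_0$. Lemma \ref{l:sharp} applies with $L\ge c\log(2+\eps/\omega)$.
\end{proof}

\begin{proof}[Proof of the claim in Section \ref{s:comp}]
Take $G=U_1^{-1}$ and $U=U_2$ in (\ref{lp}). By (\ref{truth}), $d^\circ\le C\xi_1$ at the true parameter, and hence also at the nearest grid point. The minimizing $F'$, $G$ and $U$ therefore satisfy
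\[
\|GU_1FU_2^\top-F'U^\top\|\le C\xi_1 .
\]
This replaces (\ref{tables}) and again gives (\ref{prelim}). Repeat Steps 3 and 4 with $A_1=I+E(GU_1-I)B$ and $A_2=\bar U_2^{-1}\bar U$. For $\eps\le1/7$,
\[
\|A_j-I\|\le2\eps/(1-2\eps)+2\eps\le4.8\,\eps<0.7,
\]
so we can take $\kappa=4.8\,\eps$. If $\omega\ge c_2\eps$, all the pairs give accurate estimates. Otherwise Lemma \ref{l:crude} shows that a fitted correlation is nonzero exactly when the true one is, and Lemma \ref{l:sharp} applies to those pairs.
\end{proof}

\section{Lower bound}

We use the standard method of matching moments; see \citet{wuyang}. Let $\phi$ be the standard normal density and let $\mathbf 1_0$ be the unit mass at zero.

\begin{lemma}\label{l:moments}
There are absolute constants $c,C>0$ with the following property. Let $m\ge1$ be an integer, $0<\eps<1/2$, $|s|\le c\eps/\sqrt m$ and $0\le t\le c\eps/m$. Then there are distributions $\tau,\tau'$, each with mass at least $1-\eps$ at zero, such that
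\[
\chi^2\big(\tau'*N(s,1+t)\,\big\|\,\tau*N(0,1)\big)\le C\eps^24^{-m}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\sqrt{m/(4e)}$ and $Z\sim N(s,t)$. Let $h$ be a polynomial of degree at most $m$ with $|h|\le1$ on $[-\ell,\ell]$. V.~Markov's inequality for coefficients \citep{rivlin} gives $|h^{(k)}(0)|\le(m/\ell)^k$. Hence, for small $c$,
\[
|\mathbb Eh(Z)-h(0)|\le\exp\Big(\frac{|s|m}{\ell}+\frac{tm^2}{2\ell^2}\Big)-1\le\frac\eps2 .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $a$ on $[-\ell,\ell]$, with $\|a\|\le\eps/2$, such that the moments $\nu_k$ of $\nu=N(s,t)-\mathbf 1_0-a$ vanish for $0\le k\le m$. In particular $a(\R)=0$.

For $k>m$ we have $(\int x^kda)^2/k!\le\eps^2(e\ell^2/k)^k\le\eps^24^{-k}$. With $Z'$ an independent copy of $Z$, we also have
\[
\sum_{k\ge1}4^k(\mathbb EZ^k)^2/k!=\mathbb Ee^{4ZZ'}-1\le C(s^2+t^2)\le C\eps^2 .
\]
Expanding $(\nu*\phi)/\phi$ in Hermite polynomials now gives
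\[
\int\frac{(\nu*\phi)^2}{\phi}=\sum_{k>m}\frac{\nu_k^2}{k!}\le C\eps^24^{-m}.
\]

Define $\tau'=(1-2\|a\|)\sum_{k\ge0}(2|a|)^{*k}$ and $\tau=\tau'*(\mathbf 1_0+a)$. Both have total mass one, and
\[
\tau\ge\tau'-\tau'*|a|=\tfrac12\tau'+\tfrac12(1-2\|a\|)\mathbf 1_0 .
\]
So both are distributions with mass at least $1-\eps$ at zero, and $\tau\ge\tau'/2$. The two densities in the statement differ by $\tau'*\nu*\phi$. By the Cauchy--Schwarz inequality, their $\chi^2$ divergence is at most
\[
2\int\frac{(\tau'*\nu*\phi)^2}{\tau'*\phi}\le2\int\frac{(\nu*\phi)^2}{\phi}.
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
After rescaling, the smallest eigenvalue of $\Sigma$ is one. For each $j$ we choose $\tau_j,\tau_j'$, with mass at least $1-\eps$ at zero, such that
\begin{equation}\label{chi}
\chi^2\big(\tau_j'*N(sb_j,1+t)\,\big\|\,\tau_j*N(0,1)\big)\le\omega^2/(8p).
\end{equation}
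If $\eps\le\omega$, then $\mathcal R_a\le3\omega$, and $\tau_j=\tau_j'=\mathbf 1_0$ will do for small $c$. If $\eps>\omega$, then $\mathcal R_a\le C\eps\{\log(2+\eps/\omega)\}^{-a}$. In that case apply Lemma \ref{l:moments} with $m=\lceil C_p\log(2+\eps/\omega)\rceil$, taking $C_p$ large and then $c$ small.

Convolutions with $\tau_j$ and $\tau_j'$ are kernels in $\mathcal T_\eps$. Apply them to $f_\theta$ and $f_{\theta'}$ respectively, and call the results $P_0$ and $P_0'$. These are the products over $j$ of the distributions in (\ref{chi}), each convolved with the same $N_p(\mu,\Sigma-I)$. Convolution does not increase the $\chi^2$ divergence, and the squared total variation norm is at most that divergence.

If $\delta\le n^{-1/2}$, then $\omega^2\le4/n$ and $\|P_0^{\otimes n}-P_0'^{\otimes n}\|^2\le e^{1/2}-1<1$. We take $P=P_0$ and $P'=P_0'$. If $\delta>n^{-1/2}$, then $\omega\le2\delta$ and $\|P_0-P_0'\|^2\le e^{\delta^2/2}-1\le\delta^2$. By (\ref{huber}) with $e=\delta$, we can take $P=P'$.

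In both cases, every test between the two samples has error probabilities that add up to at least $1/2$. This gives the last statement.
\end{proof}

\end{document}
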